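# Minimax Regret for Memory Efficient Online Meta Learning under Arbitrary Gradient Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online meta learning with convex meta losses and a state of fixed size. Acar, Zhu and Saligrama (2021) prove regret $O(\sqrt T(\|\theta^*\|^2+G^2))$ in this setting when all gradients are bounded by $G$, an assumption that already fails for linear regression. We allow the gradient bound to be any nondecreasing function $G(\|\theta\|)$, and we determine the optimal regret for each such function. Against a meta model of norm $r$ it is $rG_{\rm eff}(r)\sqrt T$, for an explicit $G_{\rm eff}(r)$ that can be as small as $\sqrt{G(0)G(r)}$. The characterization is tight up to constant factors and an arbitrarily small dilation of $r$. The upper bound is attained by an algorithm that stores one vector and five scalars. The lower bound holds, for large horizon and dimension, even for learners that store every past task. For $G(\rho)=G_0+L\rho$, the best earlier bound contains the term $Lr^2\sqrt T$. We show that the correct term is $\sqrt{G_0L}\,r^{3/2}\sqrt T$.

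## 1. Introduction

In online meta learning (Finn et al., 2019), tasks arrive one at a time. The learner keeps a meta model, adapts it to the current task, and pays the loss of the adapted model. The method of Finn et al. revisits all earlier tasks, so its memory grows with time. Acar et al. (2021) avoid this with their algorithm MOML, whose state has fixed size. Their main theorem states that, for convex meta losses with gradients bounded by $G$, MOML has regret $O(\sqrt T(\|\theta^*\|^2+G^2))$ against the best meta model $\theta^*\in\mathbb R^d$.

In this paper, we keep the fixed-size state, remove the gradient bound, and find the optimal regret.

**Growing Gradients.** Under a uniform gradient bound, the optimal dependence on $\|\theta^*\|$ is known from parameter-free online learning. But such a bound excludes the most basic convex meta loss. For a linear model with squared loss, a gradient adaptation step is affine, so the meta loss is a quadratic. For gradients bounded by $G_0+L\|\theta\|$, Jacobsen & Cutkosky (2023) obtain regret $\tilde O(G_0r\sqrt T+Lr^2\sqrt T)$ against comparators of norm $r$. This has the form $rG(r)\sqrt T$, where $G(r)$ is the Lipschitz constant on the ball of radius $r$. Projected gradient descent has the same guarantee when it is told $r$, so one might expect this form to be optimal.

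**The Effective Gradient Bound.** We show that it is not. By convexity, a steep gradient can be observed only where the linearized loss is much worse than at the origin. A learner that keeps pace with the origin therefore meets steep gradients rarely. The quantity that governs regret is

$$
G_{\rm eff}(r)^2=\sup_{0<\rho\le r}\min\Big\{G(\rho)^2,\;G(0)G(\rho)\frac r\rho\Big\}+G(0)\int_\epsilon^r\frac{G(\rho)}{\rho}\,d\rho ,
$$

where $\epsilon$ is the smallest comparator norm of interest. The first term is the cost of learning in a ball of known radius. The second is the cost of not knowing the radius.

**Our Contributions.**

- We give an algorithm, Growth-aware Online Meta Learning (GOML), with regret $O(rG_{\rm eff}((1+\delta)r)\sqrt T)$ for all radii at once and any fixed $\delta\in(0,1]$. It uses one gradient per round and $O(d)$ memory (Theorem 1).
- We prove a matching lower bound for every function $G(\cdot)$, logarithmic factors included (Theorem 2).
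- We show that, when $G(\cdot)$ is convex, the optimal $\sqrt T$ term is attainable without knowing $G(\cdot)$ or $T$. It suffices to know some function that eventually dominates $G(\cdot)$ (Theorem 3).

### 1.1. Related Work

**Online meta learning.** Finn et al. (2019) combine MAML (Finn et al., 2017) with follow-the-leader. Acar et al. (2021) replace the stored tasks by a few state vectors, and analyze their method assuming that a regularized subproblem is solved exactly in each round. We improve their convex theorem and need no subproblem. We do not address their nonconvex results.

**Parameter-free online learning.** For $G$-Lipschitz losses, the optimal regret is of order $Gr\sqrt{T\ln(er/\epsilon)}$ when regret $G\epsilon\sqrt T$ is allowed at the origin (Streeter & McMahan, 2012; Orabona, 2013; McMahan & Orabona, 2014; Zhang et al., 2022). Cutkosky (2019), Mhammedi & Koolen (2020), Cutkosky & Mhammedi (2024) and Grand-Clément et al. (2026) treat an unknown $G$. Zhao et al. (2026) add adaptivity to gradient variation for smooth losses. These bounds involve a global Lipschitz constant or the largest observed gradient. Our Theorem 1 recovers the known rate when $G(\cdot)$ is constant.

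**Non-Lipschitz losses.** The closest work is Jacobsen & Cutkosky (2023), who study the quadratically bounded losses of Telgarsky (2022). They also prove a lower bound $Lr^2\sqrt T$. That bound concerns a linear game in which the growth condition is imposed only at the points played. It does not apply when each loss is a convex function satisfying the condition everywhere, which is the setting they call QB-OCO. We determine the optimal rate in this second setting. Antonakopoulos et al. (2020) and Zhou et al. (2020) handle growing gradients by fitting the regularizer to the growth.

**Techniques.** We build on several earlier ideas.

- Raising the stake after a gain comes from Streeter & McMahan (2012). Each stage in the proof of Theorem 2(b) adapts their lower bound argument.
- The split into magnitude and direction, and the treatment of the sign constraint, come from Cutkosky & Orabona (2018).
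- Proposition 1 builds on the self-bounding inequalities for smooth losses (Srebro et al., 2010) and for convex functions with a quadratic upper bound (Goujaud et al., 2022).
- Paying an additive price for a wrong guess of the gradient scale follows Cutkosky (2019) and Cutkosky & Mhammedi (2024).

## 2. Method

In round $t$ the learner outputs a meta model $\theta_t\in\mathbb R^d$. A task loss $f^t$ and an adaptation map $U^t$ are then revealed. Write $\ell_t=f^t\circ U^t$, and assume as in Acar et al. (2021) that $\ell_t:\mathbb R^d\to\mathbb R$ is convex. Our algorithms observe only one subgradient $g_t\in\partial\ell_t(\theta_t)$. The regret against $u\in\mathbb R^d$ is

$$
R_T(u)=\sum_{t=1}^T\big(\ell_t(\theta_t)-\ell_t(u)\big)\le\sum_{t=1}^T\langle g_t,\theta_t-u\rangle .
$$

**Growth profile.** A *profile* is a nondecreasing function $G:[0,\infty)\to(0,\infty)$, and we write $G_0=G(0)$. A convex loss $\ell$ *has profile* $G$ if $\|g\|\le G(\|\theta\|)$ for all $\theta$ and all $g\in\partial\ell(\theta)$. Every finite collection of convex functions on $\mathbb R^d$ has a common profile.

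Fix $\epsilon>0$ and $\delta\in(0,1]$. For $r>0$ and $r\ge\epsilon$ respectively, define

$$
\Gamma(r)=\sup_{0<\rho\le r}\min\Big\{G(\rho),\sqrt{G_0G(\rho)\,r/\rho}\Big\},\qquad
G_{\rm eff}(r)=\Big(\Gamma(r)^2+G_0\int_\epsilon^r\frac{G(\rho)}\rho\,d\rho\Big)^{1/2}.
$$

Both functions are nondecreasing, and

$$
\sqrt{G_0G(r)}\le\Gamma(r)\le G(r). \tag{1}
$$

We write $\bar r=(1+\delta)r$, $\bar\epsilon=(1+\delta)\epsilon$ and $x_+=\max\{x,0\}$. The letter $C$ denotes constants that depend only on $\delta$.

**A Toy Example.** Let $d=1$, and suppose the learner stays near $r>0$. By convexity, the slopes it observes lie in $[-G_0,G(r)]$. If their average is positive, it should move toward the origin. Otherwise, slopes of size $G(r)$ occur in at most a fraction $G_0/G(r)$ of the rounds. The mean squared slope is then $O(G_0G(r))$, which can be far below $G(r)^2$. Proposition 1 makes this precise in any dimension.

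**Radius Control.** Algorithm 1 is our basic routine. It works in epochs, and in each epoch it runs dual averaging on a ball of radius $\rho$ with step size $\rho/\lambda$. If the squared gradients accumulate first, it shrinks the ball. If the gradient sum becomes long first, it has made a profit and tries to enlarge the ball. A function $h$ specifies how large $\lambda$ must be to advance to a given radius. Let

$$
q=(1+\delta)^{1/7},\qquad A=\frac{16q}{q-1},\qquad \mathcal P=\{\epsilon q^{2k}:k=0,1,2,\dots\}.
$$

**Algorithm 1: Radius Control, RC($h$)**

> **Input:** $\epsilon$, $\delta$, and $h:\mathcal P\to(0,\infty)$. Set $\rho=\epsilon$, $\lambda=h(\epsilon)$, $S=0$, $V=0$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Output $\theta_t=-\rho S/\max\{\lambda,\|S\|\}$ and receive a vector $g_t$.
> 2. Set $S\leftarrow S+g_t$ and $V\leftarrow V+\|g_t\|^2$.
> 3. Make the first of these moves whose condition holds, if there is one.
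>    - *Retreat*, if $V>\lambda^2$: $(\rho,\lambda)\leftarrow(\max\{\epsilon,\rho/q^2\},\;q\max\{\lambda,\|g_t\|\})$.
>    - *Advance*, if $\|S\|\ge A\lambda$ and $\lambda\ge q\,h(q^4\rho)$: $(\rho,\lambda)\leftarrow(q^4\rho,\;\lambda/q)$.
>    - *Hold*, if $\|S\|\ge A\lambda$: $(\rho,\lambda)\leftarrow(\rho,\;q\lambda)$.
> 4. If a move was made, end the epoch and reset $S=0$, $V=0$.

**GOML Algorithm.** RC relearns the direction of the comparator in every epoch, which can cost a logarithmic factor. GOML therefore uses a one-dimensional copy of RC for the norm of the meta model, and learns the direction without restarts.

This creates a difficulty. Steep gradients met far from the origin disturb the direction learner, and so harm the regret against small comparators. We make RC earn enough to pay for this harm before it enters a steeper region. To this end, we set

$$
h(\rho)=G(\rho)+10\sqrt T\,\big(\Gamma(\rho)-\Gamma(\rho/q^4)\big). \tag{2}
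$$

The increments of $\Gamma$ telescope, so the requirement introduces no extra logarithm.

**Algorithm 2: GOML**

> **Input:** $T$, $\epsilon$, $\delta$, and the profile $G$. If $G_{\rm eff}(\bar\epsilon)>G_0\sqrt T$, output $0$ in every round. Otherwise start a one-dimensional copy of RC($h$) with $h$ from (2), and set $y_1=0$, $Q_0=0$.
>
> **for** $t=1,\dots,T$ **do**
> 1. Get $z_t\in\mathbb R$ from RC. Output $\theta_t=(z_t)_+\,y_t$ and observe $g_t\in\partial\ell_t(\theta_t)$.
> 2. Send RC the number $c_t=\langle g_t,y_t\rangle$ if $z_t>0$, and $c_t=\min\{\langle g_t,y_t\rangle,0\}$ otherwise.
> 3. Set $Q_t=Q_{t-1}+\|g_t\|^2$. Let $y_{t+1}$ be the projection of $y_t-g_t/\sqrt{Q_t}$ onto the unit ball, with $0/0=0$.

**The state of GOML has fixed size.** It consists of the vector $y_t$ and the scalars $\rho,\lambda,S,V,Q_t$. A round takes one subgradient, $O(d)$ arithmetic operations and at most one evaluation of $h$.

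### 2.1. Analysis of GOML

The analysis rests on the following inequality. All proofs are in Appendix A.

**Proposition 1.** *Let $\ell$ be convex with profile $G$, and let $s>0$. If $\|\theta\|\le s$ and $g\in\partial\ell(\theta)$, then*

$$
\|g\|^2\le\Gamma(s)^2\Big(6+\frac{4\langle g,\theta\rangle}{G_0s}\Big).
$$

Summed over time, the inner products form the linearized regret against the origin. When that regret is small, the gradients behave on average as if they were bounded by $\Gamma(s)$. This leads to our main result.

**Theorem 1.** *For every profile $G$, every $T\ge1$, and every adversarial sequence of convex meta losses with profile $G$, GOML satisfies*

$$
R_T(u)\le C\,r\,G_{\rm eff}\big((1+\delta)r\big)\sqrt T\qquad\text{for all }u\in\mathbb R^d,\quad r=\max\{\|u\|,\epsilon\}.
$$

Theorem 1 implies the bound of Acar et al. (2021). For a constant profile, $G_{\rm eff}(r)=G\sqrt{1+\ln(r/\epsilon)}$. Taking $\epsilon=G$ and $\delta=1$ gives

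$$
R_T(\theta^*)=O\Big(\sqrt T\,\big(G^2+G\|\theta^*\|\sqrt{\ln(e+\|\theta^*\|/G)}\big)\Big),
$$

which is $O(\sqrt T(\|\theta^*\|^2+G^2))$.

**Optimality.** The next result applies to any learner, including one that knows $G$, $r$ and $T$ and stores all past losses. We state it for deterministic learners. This loses nothing: by convexity, replacing a randomized output by its mean does not increase the expected regret on any fixed sequence. The hard instances are meta losses in which $U^t$ is the identity.

**Theorem 2.** *Fix a profile $G$ and $r\ge\epsilon$, let $d>T$, and consider any learner.*

*(a) There is a sequence of convex losses with profile $G$, whose sum has a minimizer $u$ with $\|u\|\le(1+\delta)r$, such that*

$$
R_T(u)\ge\frac{\delta}{60}\,r\min\big\{\Gamma(r)\sqrt T,\;G_0T\big\}.
$$

*(b) Let $K\ge1$ and $T\ge T_0(G,r,\epsilon,K)$. Suppose that, on all sequences with profile $G$, the learner guarantees $R_T(v)\le K\|v\|G_{\rm eff}(r)\sqrt T$ whenever $\epsilon\le\|v\|\le r/2$. Then there are a sequence and a minimizer $u$ as in (a) such that*

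$$
R_T(u)\ge c\,r\,G_{\rm eff}(r)\sqrt T,
$$

*where $c>0$ depends only on $K$ and $\delta$.*

Any learner that meets the bound of Theorem 1 up to a constant satisfies the hypothesis of (b). Up to constants and the dilation, the bound therefore cannot be improved at one radius without being given up at a smaller one.

There is also an unconditional form, in the style of the price of adaptivity of Carmon & Hinder (2024). Define

$$
\mathcal M_T(r)=\inf_{\text{learners}}\ \sup_{\text{losses with profile }G}\ \sup_{\|u\|\le r}\ \frac{R_T(u)}{\max\{\|u\|,\epsilon\}\sqrt T}.
$$

**Corollary 1.** *For every profile, every $r\ge\bar\epsilon$, all sufficiently large $T$, and $d>T$,*

$$
C^{-1}G_{\rm eff}\big(r/(1+\delta)\big)\le\mathcal M_T(r)\le C\,G_{\rm eff}\big((1+\delta)r\big).
$$

The upper bound is Theorem 1. For the lower bound, apply Theorem 2(b) at radius $r/(1+\delta)$ with $K=1$. Either its hypothesis fails or its conclusion holds, and both cases bound the ratio from below.

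**Unknown Profile and Horizon.** When $G$ and $T$ are unavailable, we run RC directly in $\mathbb R^d$, with $h$ as a guess of the profile. Let

$$
\tilde G(r)^2=\Gamma(r)^2+\int_\epsilon^r\frac{\Gamma(\rho)^2}{\rho}\,d\rho,\qquad
E=\sup\{\rho G(\rho):\rho\in\mathcal P,\ G(\rho)>h(\rho)\},
$$

with $\sup\emptyset=0$. The number $E$ is finite whenever $h$ eventually dominates $G$.

**Theorem 3.** *Let $h$ be nondecreasing. On convex losses with any profile $G$, RC($h$) satisfies, for all $T$, all $u$, and $r=\max\{\|u\|,\epsilon\}$,*

$$
R_T(u)\le C\,r\,\tilde G(\bar r)\sqrt T+C\Big(\frac{r\,\tilde G(\bar r)^2}{G_0}+r\sum_{\rho\in\mathcal P,\,\rho\le\bar r}h(\rho)+E\Big).
$$

*Moreover, $\tilde G(r)\le G_{\rm eff}(r)\sqrt{1+\ln(r/\epsilon)}$ for every profile, and $\tilde G(r)\le\sqrt2\,G_{\rm eff}(r)$ if the function $G$ is convex.*

Only the first term depends on $T$. For example, the single choice $h(\rho)=e^\rho$ gives the optimal $\sqrt T$ term for every profile $G_0+L\rho^k$ with $k\ge1$.

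## 3. Examples

This section evaluates Theorem 1 on common profiles. Let $\Lambda=\ln(er/\epsilon)$. The calculations are in Appendix A.6.

*Table 1.* Regret divided by $\sqrt T$, up to constants depending on $\delta$ and $k$. "Tuned OGD" is the standard bound for projected online gradient descent (Zinkevich, 2003) when $r$ is given in advance.

| Profile $G(\rho)$ | Earlier bound | Theorem 1 |
|---|---|---|
| $G_0$ | $r^2+G_0^2$ (Acar et al.); $G_0r\sqrt\Lambda$ (parameter-free) | $G_0r\sqrt\Lambda$ |
| $G_0+L\rho$ | $\tilde O(G_0r)+Lr^2$ (Jacobsen & Cutkosky) | $G_0r\sqrt\Lambda+\sqrt{G_0L}\,r^{3/2}$ |
| $G_0+L\rho^k$, $k\ge1$ | $G_0r+Lr^{1+k}$ (tuned OGD) | $G_0r\sqrt\Lambda+\sqrt{G_0L}\,r^{1+k/2}$ |
| $G_0+L\rho^k$, $0<k<1$ | $G_0r+Lr^{1+k}$ (tuned OGD) | $G_0r\sqrt\Lambda+r\,(LG_0^kr^k)^{1/(1+k)}$ |
| $G_0e^{\kappa\rho}$ | $G_0re^{\kappa r}$ (tuned OGD) | $G_0r\sqrt\Lambda+G_0re^{(1+\delta)\kappa r/2}$ |

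*The gain for quadratically bounded losses is polynomial.* The new term is smaller than $Lr^2$ by the factor $\sqrt{Lr/G_0}$. It never exceeds the earlier bound, because $2\sqrt{G_0L}\,r^{3/2}\le G_0r+Lr^2$. Choosing $\epsilon$ proportional to $1/\sqrt T$ gives constant regret at the origin, as in Jacobsen & Cutkosky (2023).

*For polynomial profiles the rates are exact up to constants.* The dilation by $1+\delta$ changes $G_{\rm eff}$ only by a constant factor, so Theorems 1 and 2 match. For exponential profiles they match up to an arbitrarily small change in the exponent.

## 4. Conclusion

We determined how the regret of convex online meta learning depends on the growth of the gradients. The governing quantity is $G_{\rm eff}$, which can be polynomially smaller than the Lipschitz constant at the scale of the comparator. A learner with one stored vector attains it, and in high dimension perfect recall does no better. Two questions remain open: the exact dependence on the dimension when $d\le T$, and whether the logarithmic loss in Theorem 3 is necessary when the unknown profile is not convex.

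## A. Appendix

We use two elementary facts. First, a convex loss with profile $G$ satisfies

$$
\ell(\theta)\ge\ell(0)-G_0\|\theta\|. \tag{3}
$$

Second, for nondecreasing $\phi\ge0$ and $s\ge\epsilon$,

$$
\sum_{\rho\in\mathcal P,\,\rho\le s}\phi(\rho)\le\phi(s)+\frac1{2\ln q}\int_\epsilon^s\frac{\phi(\rho)}\rho\,d\rho. \tag{4}
$$

To see (4), compare each term except the last with the integral over $[\rho,q^2\rho]$.

### A.1. Proof of Proposition 1

Let $a=\Gamma(s)$ and $b=a^2/(G_0s)$. By the definition of $\Gamma$, each $\rho\in(0,s]$ satisfies $G(\rho)\le a$ or $G(\rho)\le b\rho$. Also $G_0\le a$ by (1). Hence $G(\rho)\le a+b\rho$ on $[0,s]$.

Let $\tau=(\|g\|-a)_+/b$, so that $\tau\le\|\theta\|\le s$. Let $v=\tau g/\|g\|$, with $v=0$ if $\tau=0$. Using (3), then convexity, then the gradient bound along the segment $[0,v]$, we get

$$
\ell(0)-G_0s+\langle g,v-\theta\rangle\le\ell(\theta)+\langle g,v-\theta\rangle\le\ell(v)\le\ell(0)+a\tau+\frac{b\tau^2}2 .
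$$

Since $\langle g,v\rangle=a\tau+b\tau^2$, this gives $b\tau^2/2\le\langle g,\theta\rangle+G_0s$. Therefore

$$
\|g\|^2\le2a^2+2b^2\tau^2\le2a^2+4b\big(\langle g,\theta\rangle+G_0s\big)=6a^2+4b\langle g,\theta\rangle.\qquad\blacksquare
$$

### A.2. Analysis of Radius Control

In this subsection the vectors $g_t$ are arbitrary. Number the epochs that meet $\{1,\dots,T\}$ as $1,\dots,J$. The last one may be unfinished.

Epoch $j$ has rounds $I_j$, length $n_j$, parameters $(\rho_j,\lambda_j)$, and final sums $S_j,V_j$. Let $\mu_j$ be the larger of $\lambda_j$ and the norm of the last gradient of the epoch. If the epoch does not end in a retreat, then $\mu_j=\lambda_j$. If it does, then $\mu_j^2\le V_j$. All radii lie in $\mathcal P$, and $\|\theta_t\|\le\rho_j$ for $t\in I_j$.

**Lemma 1.** *The following statements hold.*

1. $\sum_{t\in I_j}\langle g_t,\theta_t\rangle\le-\rho_j\|S_j\|+3\rho_j\mu_j$, *and* $\|S_j\|\le(A+1)\mu_j$.
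2. *For any set of epochs with a common radius, the sum of the $\mu_j$ is at most $C$ times the value at the last epoch of the set.*
3. *If $h_0\le h$ is nondecreasing, then $\lambda_j\ge h_0(\rho_j)$ for all $j$.*

*Proof.* (1) Drop the index $j$. Let $F(s)=\rho\|s\|^2/(2\lambda)$ for $\|s\|\le\lambda$, and $F(s)=\rho\|s\|-\rho\lambda/2$ otherwise. This function is $\rho$-Lipschitz and $(\rho/\lambda)$-smooth, and $F(s)\ge\rho\|s\|-\rho\lambda/2$ everywhere. If $s$ is the value of $S$ before round $t$, then $\theta_t=-\nabla F(s)$. Thus

$$
\langle g_t,\theta_t\rangle\le F(s)-F(s+g_t)+\min\Big\{\frac{\rho\|g_t\|^2}{2\lambda},\;2\rho\|g_t\|\Big\}.
$$

Before the last round of the epoch we have $V\le\lambda^2$ and $\|S\|<A\lambda$. Sum the display, using the second entry of the minimum in the last round and the first entry in all other rounds. The result is at most $-\rho\|S_j\|+\rho\lambda/2+\rho\lambda/2+2\rho\mu$. The bound on $\|S_j\|$ follows from the triangle inequality.

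(2) Each of the three moves satisfies $\rho_{j+1}\lambda_{j+1}^3\ge q\rho_j\mu_j^3$. Hence, if $i<j$ and $\rho_i=\rho_j$, then $\mu_j\ge\lambda_j\ge q^{1/3}\mu_i$. Sum the geometric series.

(3) The inequality holds initially. An advance establishes it by its own condition. The other two moves increase $\lambda$ and do not increase $\rho$. $\blacksquare$

**Lemma 2.** *Let $r\ge\epsilon$ and $\|u\|\le r$. For each radius $\rho<q^3r$, let $\mathcal J$ contain the last epoch of radius $\rho$ that ends in a retreat, if there is one. Let $\mathcal A$ be the set of epochs with $\rho_j\ge qr$ that end in an advance. Then*

$$
\sum_{t=1}^T\langle g_t,\theta_t-u\rangle\le Cr\Big(\sum_{j\in\mathcal J}\mu_j+\sum_{\rho\in\mathcal P,\,\rho\le\bar r}h(\rho)\Big)+C\sum_{j=1}^J\rho_j(\mu_j-\lambda_j)-r\sum_{j\in\mathcal A}\lambda_j .
$$

*Proof.* Let $\beta=3q/(q-1)$ and $\Phi_j=\beta\rho_j\lambda_j$. If epoch $J$ is unfinished, set $\Phi_{J+1}=0$. Define

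$$
X_j=(r-\rho_j)\|S_j\|+3\rho_j\mu_j+\Phi_{j+1}-\Phi_j .
$$

By Lemma 1(1), the left side of the claim is at most $\beta\epsilon h(\epsilon)+\sum_jX_j$. Call an epoch *high* if $\rho_j\ge qr$, and *low* otherwise.

*High epochs.* Here $r-\rho_j\le-(1-1/q)\rho_j$. There are three cases.

- The epoch ends in an advance or a hold. Then $\|S_j\|\ge A\lambda_j$, $\mu_j=\lambda_j$ and $\Phi_{j+1}\le q^3\Phi_j$. Since $q\le2^{1/7}$, we have $\beta(q^3-1)=3q(1+q+q^2)\le12$. Hence $X_j\le(-16+3+12)\rho_j\lambda_j\le-r\lambda_j$.
- The epoch ends in a retreat. Since $\rho_j>\epsilon$ lies in $\mathcal P$, the new radius is exactly $\rho_j/q^2$, so $\Phi_{j+1}=\beta\rho_j\mu_j/q$. As $3+\beta/q=\beta$, we get $X_j\le\beta\rho_j(\mu_j-\lambda_j)$.
- The epoch is unfinished. Then $X_j\le(3-\beta)\rho_j\lambda_j\le0$.

*Low epochs.* We always have $\Phi_{j+1}\le\beta q^3\rho_j\mu_j$. Together with $\|S_j\|\le(A+1)\mu_j$ and $\rho_j<qr$, this gives $X_j\le Cr\mu_j$. It remains to sum $\mu_j$ over the low epochs.

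Call an epoch *marked* if it ends in a retreat or a hold. Let $j$ be low and unmarked, and let $i$ be the last marked epoch before it. All epochs strictly between them end in advances. Therefore

$$
\mu_j=\lambda_j=q^{2-(j-i)}\mu_i,\qquad \rho_i\le q^2\rho_{i+1}\le q^2\rho_j<q^3r .
$$

If no marked epoch precedes $j$, then $\mu_j=q^{1-j}h(\epsilon)$. Summing geometric series gives

$$
\sum_{j\text{ low}}\mu_j\le Ch(\epsilon)+C\sum_{i\text{ marked},\ \rho_i<q^3r}\mu_i .
$$

By Lemma 1(2), the retreats in the last sum contribute at most $C\sum_{j\in\mathcal J}\mu_j$. A hold at radius $\rho$ has $\mu_i<q\,h(q^4\rho)$. By Lemma 1(2) again, all holds at a radius $\rho<q^3r$ contribute at most $Ch(q^4\rho)$. Since $q^4\rho\in\mathcal P$ and $q^4\rho<q^7r=\bar r$, the claim follows. $\blacksquare$

### A.3. Proof of Theorem 1

Write $x=G_{\rm eff}(\bar r)$. If GOML always outputs $0$, then (3) gives $R_T(u)\le G_0rT\le rx\sqrt T$. We may therefore assume $G_{\rm eff}(\bar\epsilon)\le G_0\sqrt T$. Below, epochs are those of the one-dimensional copy of RC.

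**Step 1: magnitude and direction.** For every $w\ge0$,

$$
\langle g_t,y_t\rangle\big((z_t)_+-w\big)\le c_t(z_t-w). \tag{5}
$$

For $z_t>0$ this is an equality. For $z_t\le0$ it follows from $c_tz_t\ge0$ and $c_t\le\langle g_t,y_t\rangle$.

Projected gradient descent with nonincreasing steps $\eta_t$ on a set of diameter $2$ has linearized regret at most $2/\eta_T+\frac12\sum_t\eta_t\|g_t\|^2$ (Zinkevich, 2003; Orabona, 2019). For $\eta_t=Q_t^{-1/2}$ this is at most $3\sqrt{Q_T}$, since $\sum_t\|g_t\|^2/\sqrt{Q_t}\le2\sqrt{Q_T}$. Rounds with $Q_t=0$ contribute nothing.

Write $u=\|u\|\hat u$ with $\|\hat u\|=1$. Then

$$
\langle g_t,\theta_t-u\rangle=\langle g_t,y_t\rangle\big((z_t)_+-\|u\|\big)+\|u\|\langle g_t,y_t-\hat u\rangle ,
$$

and so

$$
R_T(u)\le\sum_{t=1}^Tc_t(z_t-\|u\|)+3r\sqrt{Q_T}. \tag{6}
$$

**Step 2: the magnitude.** We claim that $-G_0\le c_t\le G(\rho_j)$ for $t\in I_j$. The upper bound holds because $\|\theta_t\|\le\rho_j$ and $\|y_t\|\le1$. For the lower bound there are two cases. If $z_t\le0$, then $\theta_t=0$ and $\|g_t\|\le G_0$. If $z_t>0$, take $g^0\in\partial\ell_t(0)$. Monotonicity of the subdifferential gives $\langle g_t-g^0,z_ty_t\rangle\ge0$, so $c_t\ge\langle g^0,y_t\rangle\ge-G_0$.

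Lemma 1(3) with $h_0=G$ gives $\lambda_j\ge G(\rho_j)$. Hence $\mu_j=\lambda_j$ for every $j$.

The scalar $S$ can increase only when $z_t>0$, that is, when $S<0$. Therefore $S_j\le G(\rho_j)$. Also $|c_t|\le c_t+2G_0$. An epoch that ends in a retreat thus satisfies

$$
\mu_j^2\le\sum_{t\in I_j}c_t^2\le G(\rho_j)\sum_{t\in I_j}|c_t|\le G(\rho_j)\big(G(\rho_j)+2G_0n_j\big).
$$

Let $\Sigma=\sum_{\rho\in\mathcal P,\rho\le\bar r}G(\rho)$. By (4) and (1), $\Sigma\le Cx^2/G_0$. The epochs in $\mathcal J$ have distinct radii, so Cauchy–Schwarz gives

$$
\sum_{j\in\mathcal J}\mu_j\le\Sigma+\sqrt{2G_0\Sigma T}.
$$

The increments in (2) form two interleaved telescoping sums, so

$$
\sum_{\rho\in\mathcal P,\,\rho\le\bar r}h(\rho)\le\Sigma+20\sqrt T\,\Gamma(\bar r).
$$

By Lemma 2, there is $C_1\ge1$, depending only on $\delta$, such that for all $w\in[0,r]$,

$$
\sum_{t=1}^Tc_t(z_t-w)\le M(r)-r\sum_{j\in\mathcal A}\lambda_j,\qquad
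M(r):=C_1r\Big(G_{\rm eff}(\bar r)\sqrt T+\frac{G_{\rm eff}(\bar r)^2}{G_0}\Big). \tag{7}
$$

This derivation is valid for every $r\ge\epsilon$.

**Step 3: short horizons.** Suppose $G_0\sqrt T<2C_1x$. Apply (5) and (7) with radius $\epsilon$ and $w=0$. Since $G_{\rm eff}(\bar\epsilon)\le G_0\sqrt T$, we get

$$
R_T(0)\le M(\epsilon)\le2C_1\epsilon\,G_{\rm eff}(\bar\epsilon)\sqrt T .
$$

By (3), $R_T(u)\le R_T(0)+G_0rT\le4C_1rx\sqrt T$, as required.

From now on assume $2C_1x\le G_0\sqrt T$. Then

$$
M(r)\le2C_1rx\sqrt T\le G_0rT. \tag{8}
$$

**Step 4: the direction.** Let $Z_j=\max\{\bar r,\rho_1,\dots,\rho_j\}$ and $Z=Z_J$. All outputs have norm at most $Z$. By (5) and (7) with $w=0$, and by (8), we have $\sum_t\langle g_t,\theta_t\rangle\le G_0ZT$. Summing Proposition 1 with $s=Z$ gives

$$
Q_T\le10\,\Gamma(Z)^2\,T. \tag{9}
$$

Suppose $Z_{j+1}>Z_j$. Then epoch $j$ ends in an advance to $\rho_{j+1}=Z_{j+1}>q^7r$. Thus $\rho_j>q^3r$, and $j\in\mathcal A$. The condition for advancing and (2) give

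$$
\lambda_j\ge10\sqrt T\big(\Gamma(\rho_{j+1})-\Gamma(\rho_j)\big)\ge10\sqrt T\big(\Gamma(Z_{j+1})-\Gamma(Z_j)\big).
$$

Since $Z_1=\bar r$, summing over these epochs yields

$$
\sum_{j\in\mathcal A}\lambda_j\ge10\sqrt T\big(\Gamma(Z)-\Gamma(\bar r)\big). \tag{10}
$$

Insert (7), (9) and (10) into (6). Because $3\sqrt{10}<10$,

$$
R_T(u)\le M(r)-10r\sqrt T\big(\Gamma(Z)-\Gamma(\bar r)\big)+3\sqrt{10}\,r\,\Gamma(Z)\sqrt T\le(2C_1+10)\,rx\sqrt T.\qquad\blacksquare
$$

### A.4. Proof of Theorem 2

**Part (a).** Choose $\rho\in(0,r]$ such that

$$
\gamma:=\min\big\{G(\rho),\sqrt{G_0G(\rho)r/\rho}\big\}\ge0.95\,\Gamma(r).
$$

Set $H=G(\rho)$, $N=G_0rT/(\rho H)$ and $n=\min\{T,\lceil N\rceil\}$. Then $\gamma\sqrt T=H\sqrt{\min\{T,N\}}$. Also set

$$
s=\frac\delta5,\qquad b=(1+4s)r,\qquad m=\frac{sr}{\sqrt n},\qquad\alpha=\frac{\rho+m}{b},\qquad p=\frac n{2T}.
$$

*The losses.* Let $e_0,\dots,e_T$ be orthonormal. Draw uniform signs $\xi_t$ and Bernoulli($p$) variables $B_t$, all independent. Let $\chi_t=B_t\mathbf 1\{\sum_{t'<t}B_{t'}<n\}$, so that $\sum_t\chi_t\le n$. Define

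$$
a_t=\alpha e_0-\sqrt s\,\xi_te_t,\qquad
\ell_t(\theta)=\frac{G_0}2\big(b-\langle e_0,\theta\rangle\big)_++\chi_t\frac H2\big(\langle a_t,\theta\rangle-\rho\big)_+ .
$$

We have $\alpha\le(1+s)/(1+4s)\le1-s$, so $\|a_t\|\le1$. The second term of $\ell_t$ therefore vanishes on the open ball of radius $\rho$. Subgradients have norm at most $G_0/2$ in that ball, and at most $H$ everywhere. So the losses have profile $G$.

*The comparator.* Let $u=be_0+r\sqrt{s/n}\sum_t\chi_t\xi_te_t$. Then

$$
\|u\|^2\le\big((1+4s)^2+s\big)r^2\le(1+\delta)^2r^2 .
$$

Whenever $\chi_t=1$, we have $\langle a_t,u\rangle=\alpha b-m=\rho$. Thus all losses vanish at $u$. Since they are nonnegative, $u$ minimizes their sum.

*The learner's loss.* By Markov's inequality, $\sum_{t'<t}B_{t'}<n$ with probability at least $1/2$. Condition on a past in which this holds, and let $z=\langle e_0,\theta_t\rangle$. Jensen's inequality over $\xi_t$ bounds the expected loss in round $t$ from below by

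$$
\frac{G_0}2(b-z)_++\frac{pH\alpha}2\Big(z-\frac\rho\alpha\Big)_+\ge\frac12\min\{G_0,pH\alpha\}\Big(b-\frac\rho\alpha\Big)=\frac12\min\Big\{\frac{G_0m}\alpha,\;pHm\Big\}.
$$

Since $m/\alpha\ge\frac r2\min\{m/\rho,1\}$, summing over $t$ gives

$$
\mathbb E\,R_T(u)\ge\frac{sr}8\min\Big\{\frac{HN}{\sqrt n},\;G_0T,\;H\sqrt n\Big\}.
$$

The third entry is at least $\gamma\sqrt T$. If $N\ge1$, then $n\le2N$, and the first entry is at least $\gamma\sqrt{T/2}$. If $N<1$, then $n=1$, and the first entry equals $G_0rT/\rho\ge G_0T$. Hence

$$
\mathbb E\,R_T(u)\ge\frac{0.95\,\delta}{40\sqrt2}\,r\min\{\Gamma(r)\sqrt T,\;G_0T\}.
$$

The constant is at least $\delta/60$, and some realization is at least as large as the expectation.

**Part (b).** Write $x=G_{\rm eff}(r)$. Choose an integer $i_0\ge4$, depending only on $K$, such that

$$
32K\,2^i\le\exp(2^{i-2})\qquad\text{for all }i\ge i_0. \tag{11}
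$$

*Selecting scales.* Let $\rho_i=r\exp(-2^i)$ and $w_i=2^iG_0G(\rho_i)/x^2$. Let $\mathcal I_0=\{i\ge i_0:\rho_i\ge\epsilon\}$, which is a finite set. The interval $[\epsilon,r]$ is covered by $[\rho_{i_0},r]$ and the intervals $[\rho_{i+1},\rho_i]$ for $i\in\mathcal I_0$. Their logarithmic lengths are $2^{i_0}$ and $2^i$. Using (1), we obtain

$$
x^2\le2^{i_0+1}\Gamma(r)^2+x^2\sum_{i\in\mathcal I_0}w_i .
$$

If $2^{i_0+1}\Gamma(r)^2\ge x^2/2$, then part (a) proves the claim as soon as $T\ge\Gamma(r)^2/G_0^2$. So assume $\sum_{i\in\mathcal I_0}w_i\ge1/2$.

For $i\in\mathcal I_0$, the intervals $[\rho_i,\rho_{i-1}]$ lie in $[\epsilon,r]$, have disjoint interiors, and have logarithmic length $2^{i-1}$. Hence $\sum_{i\in\mathcal I_0}w_i\le2$.

Let $\mathcal I=\{i\in\mathcal I_0:w_i\ge2^{-i}\}$. The discarded indices have total weight at most $2^{1-i_0}\le1/4$, so $\sum_{i\in\mathcal I}w_i\ge1/4$. Let $n_i=\lfloor w_iT/2\rfloor$. Then $\sum_{i\in\mathcal I}n_i\le T$, and $n_i\ge w_iT/4$ for large $T$.

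*The losses.* All losses depend on a single coordinate, which we identify with $\theta\in\mathbb R$. There is one stage of $n_i$ rounds for each $i\in\mathcal I$. The stages are played in order of increasing $\rho_i$, and any remaining rounds have zero loss. In stage $i$,

$$
\ell_t(\theta)=\frac{G_0}4(r-\theta)_++B_t\frac{G(\rho_i)}2(\theta-\rho_i)_+,\qquad B_t\in\{0,1\}.
$$

These losses have profile $G$. With sums taken over the rounds of the stage, define

$$
D_i=\sum_t\Big(\frac{G_0}4-B_t\frac{G(\rho_i)}2\Big),\qquad Y_i=\sum_t\big(\ell_t(\rho_i)-\ell_t(\theta_t)\big).
$$

The regret of the stage against $v\in[\rho_i,r]$ equals $(v-\rho_i)D_i-Y_i$. We fix the bits one stage at a time so that

$$
D_i\ge\frac{w_ix\sqrt T}{16},\qquad Y_i\le\frac{\rho_{i-1}D_i}2. \tag{12}
$$

Since $\rho_i\le\rho_{i-1}/4$, condition (12) makes the regret of the stage at least $vD_i/4>0$ against every $v\in[\rho_{i-1},r]$.

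*One stage.* Suppose the earlier stages have been fixed and satisfy (12). Their indices exceed $i$, so their total regret against $\rho_i$ is nonnegative.

Let $W=K\rho_ix\sqrt T$, and note that $\epsilon\le\rho_i\le r/2$. Apply the learner's guarantee to the sequence that continues with zero losses after stage $i$. It shows that $Y_i\ge-W$ for every choice of the bits of this stage.

Now draw these bits independently with mean $G_0/(2G(\rho_i))\le1/2$. The expected loss is minimized at $\rho_i$, and $\theta_t$ is independent of $B_t$. So $\mathbb E\,Y_i\le0$. Let $\zeta=2^{i/2-1}\ge2$. Markov's inequality for the nonnegative variable $Y_i+W$ gives

$$
\Pr\big(Y_i>We^{\zeta^2}\big)\le e^{-\zeta^2}.
$$

The variable $D_i$ is a centered sum of i.i.d. terms whose law depends neither on $T$ nor on the learner. Its variance satisfies

$$
\sigma^2\ge\frac{n_iG_0G(\rho_i)}{16}\ge\frac{w_i^2\,2^{-i}x^2T}{64}.
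$$

By the central limit theorem, $\Pr(D_i\ge\zeta\sigma)$ tends to the standard normal tail at $\zeta$ as $T\to\infty$. That tail is at least $\frac{\zeta}{1+\zeta^2}\frac{e^{-\zeta^2/2}}{\sqrt{2\pi}}$, which exceeds $e^{-\zeta^2}$ for $\zeta\ge2$.

So, once $T$ exceeds a threshold that does not depend on the learner, some choice of bits has both $D_i\ge\zeta\sigma\ge w_ix\sqrt T/16$ and $Y_i\le We^{\zeta^2}$. For this choice, (11) and $w_i\ge2^{-i}$ give

$$
Y_i\le K\rho_{i-1}\exp(-2^{i-2})\,x\sqrt T\le\frac{\rho_{i-1}2^{-i}x\sqrt T}{32}\le\frac{\rho_{i-1}D_i}2 .
$$

This establishes (12). There are finitely many stages, so one threshold $T_0$ serves for all of them.

*Conclusion.* Summing the stage regrets at $v=r$ gives

$$
R_T(r)\ge\frac r4\sum_{i\in\mathcal I}D_i\ge\frac{rx\sqrt T}{256}.
$$

The total loss has slope $-\sum_iD_i<0$ just left of $r$, and nonnegative slope right of $r$. So $u=r$ is a minimizer. $\blacksquare$

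### A.5. Proof of Theorem 3

We bound the terms of Lemma 2. Consider an epoch that ends in a retreat. Sum Proposition 1 over it with $s=\rho_j$, and apply Lemma 1(1):

$$
\mu_j^2\le V_j\le\Gamma(\rho_j)^2\Big(6n_j+\frac{12\mu_j}{G_0}\Big).
$$

Hence $\mu_j\le\Gamma(\rho_j)\sqrt{6n_j}+12\,\Gamma(\rho_j)^2/G_0$. The epochs in $\mathcal J$ have distinct radii. By Cauchy–Schwarz and (4),

$$
\sum_{j\in\mathcal J}\mu_j\le C\Big(\tilde G(\bar r)\sqrt T+\frac{\tilde G(\bar r)^2}{G_0}\Big).
$$

Next consider the epochs with $\mu_j>\lambda_j$, if there are any. By Lemma 1(3), they satisfy $h(\rho_j)\le\lambda_j<\mu_j\le G(\rho_j)$. Let $\rho^*$ be the largest of their radii. Lemma 1(2) gives

$$
\sum_j\rho_j(\mu_j-\lambda_j)\le C\sum_{\rho\in\mathcal P,\,\rho\le\rho^*}\rho\,G(\rho)\le C\rho^*G(\rho^*)\le CE .
$$

The regret bound now follows from Lemma 2.

The first comparison between $\tilde G$ and $G_{\rm eff}$ holds because $\Gamma$ is nondecreasing. For the second, let $G$ be convex and $0<\rho\le r$, so that $G(\rho)\le G_0+G(r)\rho/r$. If $G(\rho)\le2G_0$, then $G(\rho)^2\le2G_0G(r)$. Otherwise $G(\rho)\le2G(r)\rho/r$, and so $G_0G(\rho)r/\rho\le2G_0G(r)$. Therefore

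$$
\Gamma(r)^2\le2G_0G(r)\quad\text{for all }r>0, \tag{13}
$$

which implies $\tilde G(r)^2\le2G_{\rm eff}(r)^2$. $\blacksquare$

### A.6. Calculations for Table 1

For convex profiles, (1) and (13) give $\Gamma(r)^2\asymp G_0G(r)$. This covers the constant profile, the powers $k\ge1$, and the exponential profile.

For $G(\rho)=G_0+L\rho^k$ with $0<k<1$, let $y=Lr^k/G_0$. Then

$$
\frac{\Gamma(r)}{G_0}=\sup_{0<\tau\le1}\min\Big\{1+y\tau^k,\;\sqrt{(1+y\tau^k)/\tau}\Big\}.
$$

If $y\le1$, this lies in $[1,2]$. Suppose $y>1$. The first entry increases in $\tau$ and the second decreases. At $\tau=y^{-1/(1+k)}$, both lie between $y^{1/(1+k)}$ and $2y^{1/(1+k)}$. In either case,

$$
\Gamma(r)\asymp G_0+(LG_0^kr^k)^{1/(1+k)}.
$$

Finally, $\int_\epsilon^rG(\rho)\,d\rho/\rho$ equals $G_0\ln(r/\epsilon)$ plus a nonnegative remainder. The remainder is at most $Lr^k/k$ for the power profiles, and at most $G_0e^{\kappa r}$ for the exponential profile. In both cases it is $O(G(r))$. By (1), every row of the table therefore has $G_{\rm eff}(r)\asymp G_0\sqrt\Lambda+\Gamma(r)$.
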